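# Mixed Integer Representability with a Prescribed Number of General Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hooker characterized the subsets of $\mathbb R^n\times\mathbb Z^p$ that have a rational mixed integer/linear formulation whose auxiliary integer variables are all 0-1. We characterize, for every $q$, the sets that have a rational formulation with $q$ auxiliary general integer variables and any number of continuous and 0-1 variables. Hooker's theorem is the case $q=0$. For subsets of $\mathbb R^n$, the least possible $q$ is the solution of a minimum rank problem. Whether it is at most a given $q$ is decidable for $q\le1$, and equivalent to Hilbert's tenth problem over the rationals for each fixed $q\ge2$. If irrational coefficients are allowed, five general integer variables suffice to represent any finite union of mixed integer polyhedra, whatever their recession cones, and four do not always suffice.

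## 1 Introduction

A mixed integer formulation can use three kinds of auxiliary variables: continuous, 0-1, and general integer. The power of the first two kinds is well understood. Extending a theorem of Jeroslow [9], Hooker [8, Theorem 4] proved that, with rational data, they represent exactly the finite unions of mixed integer polyhedra with a common recession cone.

The opposite extreme is also understood. Jeroslow and Lowe [10] described the sets that have a rational formulation with arbitrarily many general integer variables, and Basu, Martin, Ryan and Wang [4] gave an algebraic description of the same sets. These results do not say how many general integer variables a set requires, or what can be represented with one or two of them.

We answer this question for rational data. A representable set is generated from finitely many polytopes by adding finitely many periods. Certain exchanges of one combination of periods for another do no harm to feasibility, and we call them *admissible*. Our main theorem says that $q$ general integer variables suffice if and only if the admissible exchanges contain a rational subspace of codimension at most $q$. It also supplies a convex hull formulation with this number of variables. Setting $q=0$ gives Hooker's theorem.

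When the original variables are continuous, the criterion becomes a matrix completion problem with upper bounds on the missing entries. Every minimum rank completion problem for a partial integer matrix is captured in this way. As a result, deciding whether two general integer variables suffice is equivalent to deciding whether a polynomial has a rational zero.

We then remove the assumption of rational data. Five general integer variables and the number $\sqrt[3]2$ make the recession cone condition in Hooker's theorem unnecessary, however many disjuncts there are. The constant five is best possible. There are also subsets of $\mathbb R^n$ that need $n$ general integer variables with rational data and at most five with real data.

Earlier work on counting integer variables measures different quantities. The midpoint lemma of Lubin, Vielma and Zadik [11] bounds the total number, with 0-1 variables included. The results of [3, 6] concern formulations that reproduce only the convex hull of a set. Our device of requiring a few linear combinations to be integral also appears in [3]. For nonlinear convex formulations, the recession cone condition is known to be unnecessary [11], and compact representable sets need no general integer variables [15]. To our knowledge, the idea of switching an unbounded variable on and off with an irrational coefficient goes back to Meyer's study of fixed charges [12]. Irrational coefficients are also known to save inequalities [2].

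Section 2 treats rational data. It proves the main theorem, derives the rank formula, and applies them to two examples and to the decision problem. Section 3 treats real data.

## 2 Formulations with Rational Data

### 2.1 Representability with $q$ General Integer Variables

Write $\mathbb X=\mathbb R^n\times\mathbb Z^p$. A *$q$-formulation* of a set $S\subset\mathbb X$ is a system

$$
\begin{aligned}
&Ax+Bu+Dy+Ez\ge b\\
&x\in\mathbb X,\quad u\text{ continuous},\quad y\text{ 0-1},\quad z\in\mathbb Z^q
\end{aligned}
\tag{1}
$$

whose projection onto $x$ is $S$. The vectors $u$ and $y$ may have any finite length. The formulation is *rational* or *real* according to the data allowed. We let $\nu(S)$ be the least $q$ for which $S$ has a rational $q$-formulation. Representability in the sense of [8] means that $\nu(S)=0$.

We use the following result, whose proof is constructive [10], [7, Theorem 4.47].

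**Theorem 1 (Jeroslow and Lowe)** *A nonempty set $S\subset\mathbb X$ has a rational $q$-formulation for some $q$ if and only if*

$$
S=P+R\,\mathbb Z^t_+ \tag{2}
$$

*where $P$ is a finite union of rational polytopes and $R$ is an integer matrix.*

We call the columns $r^1,\dots,r^t$ of $R$ the *periods* of the description (2). For $I\subset\{1,\dots,t\}$, let $\mathbb Z^I$ be the set of vectors in $\mathbb Z^t$ that vanish outside $I$, and put

$$
S_I=S+R\,\mathbb Z^I .
$$

Thus $S_I$ consists of the points that can be moved into $S$ by adding whole copies of the periods indexed by $I$.

A vector $\mu\in\mathbb R^t$ describes an exchange, in which some periods are added and those indexed by $I(\mu)=\{i\mid\mu_i<0\}$ are subtracted, possibly in fractional amounts. We say that $\mu$ is *admissible* if

$$
(S+R\mu)\cap\mathbb X\subset S_{I(\mu)} .
$$

In words, whenever the exchange respects the integrality of $x$, feasibility can be restored by adding whole copies of the periods that were subtracted. A matrix has an *admissible kernel* if every real vector in its kernel is admissible. These notions depend only on $S$ and $R$.

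The next lemma turns this condition on a kernel into a congruence that guarantees feasibility.

**Lemma 2** *Let $S\subset\mathbb X$ be given by (2), and let $W$ be an integer $q\times t$ matrix with an admissible kernel. There is a positive integer $m$ such that $S+R\lambda\subset S$ whenever*

$$
\lambda\ge0,\qquad R\lambda\in\mathbb X,\qquad W\lambda\in m\mathbb Z^q .
$$

*Proof.* By (2) it is enough to obtain $P+R\lambda\subset S$. Suppose no $m$ has this property. Then for each $j$ there are $v^j\in P$ and $\lambda^j\ge0$ with

$$
R\lambda^j\in\mathbb X,\qquad W\lambda^j\in j!\,\mathbb Z^q,\qquad v^j+R\lambda^j\notin S .
$$

We pass to subsequences several times, retaining the original indices $j$.

First we may assume that, for some $I$, the components $\lambda_i^j$ with $i\in I$ tend to infinity and the others are bounded. Let $h^j\in\mathbb Z^I$ have components $\lfloor\lambda^j_i\rfloor$ for $i\in I$, and let $f^j=\lambda^j-h^j\ge0$. The vectors $f^j$ are bounded and $Wf^j$ is integral, so we may assume that $Wf^j$ is a constant vector $g$.

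Now $g\in j!\,\mathbb Z^q+W\mathbb Z^I$ for arbitrarily large $j$. The abelian group $\mathbb Z^q/W\mathbb Z^I$ is finitely generated, so zero is its only element divisible by arbitrarily large factorials. Hence $g=Wh$ for some $h\in\mathbb Z^I$. The bounded vectors $\mu^j=f^j-h$ therefore satisfy

$$
W\mu^j=0,\qquad I(\mu^j)\subset I,\qquad R\mu^j=R\lambda^j-R(h^j+h)\in\mathbb X .
$$

Admissibility gives $v^j+R\mu^j\in S_I$. That is,

$$
v^j+R\mu^j=w^j+Rk^j
$$

for some $w^j\in P$ and some $k^j\in\mathbb Z^t$ that is nonnegative outside $I$. The integer vectors $Rk^j$ are bounded. We may thus assume that they all equal $Rk$, where $k$ is a fixed one of the $k^j$. Then

$$
v^j+R\lambda^j=w^j+R(k+h+h^j).
$$

The integer vector $k+h+h^j$ is nonnegative outside $I$, and its components in $I$ tend to infinity. So $v^j+R\lambda^j\in S$ for large $j$, a contradiction. $\square$

Our main result follows. A *convex hull formulation* of $S$ is one whose continuous relaxation projects onto $\operatorname{conv}(S)$. A matrix with no rows has kernel $\mathbb R^t$.

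**Theorem 3** *Let $q\ge0$. A nonempty set $S\subset\mathbb R^n\times\mathbb Z^p$ has a rational $q$-formulation if and only if it has a description (2) for which some rational $q\times t$ matrix $W$ has an admissible kernel. If one description of $S$ admits such a matrix, then every description does. In that case $S$ has the convex hull formulation*

$$
\begin{aligned}
&x=\sum_{k\in K}x^k+R\lambda,\qquad W\lambda=mz,\qquad \lambda\ge0\\
&A^kx^k\ge b^ky_k,\quad y_k\in\{0,1\},\quad k\in K\\
&\sum_{k\in K}y_k=1,\qquad x\in\mathbb X,\qquad z\in\mathbb Z^q .
\end{aligned}
\tag{3}
$$

*Here $W$ is scaled to be integral, $m$ is as in Lemma 2, and the systems $A^kx\ge b^k$ describe nonempty rational polytopes whose union is $P'=P+R\{0,\dots,m-1\}^t$.*

*Proof.* Suppose first that $S$ has a rational formulation (1). By Theorem 1 it has a description (2), and we take any such description. For each $i$ there are rational vectors $u^i,w^i$ with

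$$
Ar^i+Bu^i+Ew^i\ge0. \tag{4}
$$

Otherwise the Farkas lemma gives $\pi\ge0$ with $\pi B=0$, $\pi E=0$ and $\pi Ar^i<0$. But then (1) implies that $\pi Ax$ is bounded below on $S$, whereas $S$ contains $x+jr^i$ for all $x\in S$ and $j\in\mathbb Z_+$.

Let $W$ have columns $w^1,\dots,w^t$. To see that its kernel is admissible, take $\mu\in\ker W$ and $x\in S$ with $x+R\mu\in\mathbb X$. Let $(x,u,y,z)$ satisfy (1). Choose $h\in\mathbb Z^{I(\mu)}$ so that $\lambda=\mu+h\ge0$ and $Wh$ is integral. By (4),

$$
\Big(x+R\lambda,\;\; u+\sum_i\lambda_iu^i,\;\; y,\;\; z+W\lambda\Big)
$$

satisfies the inequalities of (1). It also satisfies the integrality conditions, because $W\lambda=Wh$ and $x+R\lambda\in\mathbb X$. Hence $x+R\mu+Rh\in S$, and $x+R\mu\in S_{I(\mu)}$ as required.

For the converse, suppose $W$ is integral and has an admissible kernel. The polytopes in (3) are bounded, so $y_k=0$ forces $x^k=0$. The constraints on $x^k$ and $y_k$ therefore say that $v=\sum_kx^k$ belongs to $P'$, which is a subset of $S$. In any solution of (3) we have $R\lambda=x-v\in\mathbb X$, and so $x\in S$ by Lemma 2. On the other hand, each $x\in S$ can be written as $v+R(mh)$ with $v\in P'$ and $h\in\mathbb Z^t_+$. Taking $\lambda=mh$ and $z=Wh$ gives a solution of (3). Thus (3) represents $S$.

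Finally, the equation $W\lambda=mz$ does not restrict $\lambda$ in the continuous relaxation. The relaxation therefore projects onto $\operatorname{conv}(P')+R\,\mathbb R^t_+=\operatorname{conv}(S)$. $\square$

### 2.2 The Extreme Cases

Let $C=R\,\mathbb R^t_+$. For $q=0$, Theorem 3 requires every $\mu$ to be admissible. This is equivalent to

$$
S+(C\cap\mathbb X)\subset S .
$$

Indeed, the inclusion expresses the admissibility of all $\mu\ge0$, and any other $\mu$ can be made nonnegative by adding a vector of $\mathbb Z^{I(\mu)}$. When the inclusion holds, $S=(P+C)\cap\mathbb X$. This is a finite union of mixed integer polyhedra with recession cone $C$, that is, of nonempty sets $Q_k\cap\mathbb X$ where each $Q_k$ is a rational polyhedron with recession cone $C$.

Conversely, given such a union, let the integer matrix $R$ generate $C$, and write $Q_k=P_k+C$ with $P_k$ a rational polytope. Then (2) holds with $P=\bigcup_k(P_k+R[0,1]^t)\cap\mathbb X$, and the inclusion holds as well. We have recovered Hooker's theorem.

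At the other end, the kernel of $R$ is always admissible. Hence every set in Theorem 1 satisfies

$$
\nu(S)\le\operatorname{rank}R\le n+p .
$$

Each value $q\le n+p$ occurs. For $S=(2\mathbb Z_+)^q\times\{0\}$, take $P=\{0\}$ and the periods $2e_1,\dots,2e_q$. Any nonzero rational subspace of $\mathbb R^q$ contains a $\mu$ for which $R\mu$ is integral and has an odd component. Such a $\mu$ is not admissible, so $\nu(S)=q$.

### 2.3 Example: Minimum Batch Sizes

Suppose each of $n$ products is either not made or made in a quantity of at least one, with no upper limit. Then $p=0$ and

$$
S=\big(\{0\}\cup[1,\infty)\big)^n .
$$

One formulation is $z_i\le x_i\le2z_i$ with $z\in\mathbb Z^n$. We might hope to let the products share a general integer variable, using 0-1 variables to record which products are made.

Theorem 3 shows that rational data permit no such saving. Take $P=(\{0\}\cup[1,2])^n$ and let $R$ be the identity. Any nonzero subspace contains a $\mu$ with $0<\mu_i<1$ for some $i$. Adding a vector of $\mathbb Z^{I(\mu)}$ leaves this component unchanged, so $\mu\notin S_{I(\mu)}$. Since $0\in S$, the vector $\mu$ is not admissible. Hence $\nu(S)=n$.

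### 2.4 A Minimum Rank Formula

For the rest of Section 2 we assume $p=0$, so that $\nu(S)$ counts all the general integer variables in a formulation. The criterion of Theorem 3 then reduces to finitely many linear conditions. They come from the convex cones

$$
\Gamma_I=\{d\in\mathbb R^n\mid S_I+\beta d\subset S_I\text{ for all }\beta\ge0\}.
$$

**Lemma 4** *Each $\Gamma_I$ is a rational polyhedral cone that can be computed from $P$ and $R$.*

*Proof.* Write $S_I=P+G$, where $G$ is the set of vectors $Rh$ with $h\in\mathbb Z^t$ nonnegative outside $I$. Let $Q=[-1,2]^n$. For $a\in\mathbb Z^n$, put

$$
T_a=(S_I-a)\cap Q=(P+\Phi_a)\cap Q,\qquad\text{where } \Phi_a=(G-a)\cap(Q-P).
$$

Each $\Phi_a$ is a subset of the finite set $\mathbb Z^n\cap(Q-P)$. So there are finitely many distinct sets $T_a$, each a finite union of rational polytopes. We can list them, because the statement that a given subset occurs as some $\Phi_a$ is a sentence of Presburger arithmetic, which is decidable.

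Let $\Pi$ be the set of $d\in[-1,1]^n$ with $S_I+d\subset S_I$. For $d$ in this cube, membership in $\Pi$ means that $(T_a\cap[0,1]^n)+d\subset T_a$ for all $a$. Hence $\Pi$ is closed, and Fourier–Motzkin elimination expresses it as a Boolean combination of rational halfspaces. It is therefore a computable finite union of rational polyhedra.

Since translations can be repeated, $d\in\Gamma_I$ if and only if $\beta d\in\Pi$ for all small $\beta>0$. Thus $\Gamma_I$ is the union of the tangent cones at the origin of those polyhedra that contain the origin. Being convex, it is generated by the generators of these finitely many rational cones. $\square$

Write each $\Gamma_I$ as the solution set of finitely many rational inequalities $gd\ge0$. List all the resulting pairs $(I,g)$ as $(I_j,g_j)$ for $j\in J$.

**Theorem 5** *If $S\subset\mathbb R^n$ is nonempty and given by (2), then $\nu(S)$ is the minimum rank of a rational $|J|\times t$ matrix $V$ satisfying*

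$$
V_{ji}=g_jr^i\quad(i\in I_j),\qquad V_{ji}\le g_jr^i\quad(i\notin I_j),\qquad j\in J. \tag{5}
$$

*Proof.* A rational matrix $W$ has an admissible kernel if and only if, for every $I$,

$$
W\mu=0\ \text{ and }\ \mu_i\ge0\ (i\notin I)\quad\Longrightarrow\quad R\mu\in\Gamma_I. \tag{6}
$$

Indeed, if the kernel is admissible and $\mu$ satisfies the hypothesis of (6), then $S+\beta R\mu\subset S_I$ for all $\beta\ge0$. Adding $R\,\mathbb Z^I$ to both sides shows that $R\mu\in\Gamma_I$. The converse follows by taking $I=I(\mu)$.

By the Farkas lemma, (6) holds for all $I$ if and only if, for each $j$, some rational combination of the rows of $W$ equals $g_jR$ on $I_j$ and is at most $g_jR$ elsewhere. So a matrix $W$ with an admissible kernel yields a solution $V$ of (5) with $\operatorname{rank}V\le\operatorname{rank}W$. Conversely, any solution $V$ of (5) itself has an admissible kernel. The result follows from Theorem 3. $\square$

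### 2.5 Example: Two-Sided Knapsack Constraints

Let $L\le U$ be integer matrices with $t$ columns and with rows $L_j,U_j$. Consider

$$
S(L,U)=\{x\in\mathbb R^t_+\mid Lx\le w\le Ux\text{ for some integer vector }w\}.
$$

This formulation uses one general integer variable for each row. Call position $(j,i)$ *fixed* if $L_{ji}=U_{ji}$.

**Lemma 6** *Let $S=S(L,U)$.*

*(a) Every rational matrix $V$ with $L\le V\le U$ satisfies $\nu(S)\le\operatorname{rank}V$.*

*(b) Some rational matrix of rank at most $\nu(S)$ agrees with $L$ in all fixed positions.*

*Proof.* The set $S$ contains $\mathbb Z^t_+$ and is closed under addition. If $x\in S$ and $x_i>2$, then $x-e_i\in S$. For if $(j,i)$ is fixed, the interval $[L_jx,U_jx]$ moves by an integer, and otherwise the new interval has length at least one. Thus (2) holds with $P=S\cap[0,2]^t$ and $R$ the identity.

For (a), take $\mu\in\ker V$. Choose $h\in\mathbb Z^{I(\mu)}$ so that $x=\mu+h$ has $x_i\ge1$ for $i\in I(\mu)$. Then $x\ge0$. If row $j$ has a position in $I(\mu)$ that is not fixed, then $[L_jx,U_jx]$ has length at least one. Otherwise this interval contains $V_jx=V_jh=L_jh$, an integer. So $\mu+h\in S$. Closure under addition shows that $\mu$ is admissible, and Theorem 3 applies.

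For (b), let $W$ be rational with $\nu(S)$ rows and an admissible kernel. Let $F_j$ be the set of fixed positions in row $j$, and take any $\mu\in\ker W$ that vanishes outside $F_j$. For each real $\beta$, admissibility gives $h\in\mathbb Z^{F_j}$ with $\beta\mu+h\in S$. Hence $\beta L_j\mu$ is an integer for every $\beta$, which forces $L_j\mu=0$. It follows that $L_j$ agrees on $F_j$ with a rational combination of the rows of $W$. These combinations form the required matrix. $\square$

Now take any partially specified integer matrix. Fix its specified entries, and give the others the bounds $-\Delta$ and $\Delta$. By Lemma 6, for all sufficiently large integers $\Delta$, the number $\nu(S(L,U))$ equals the minimum rank of a rational completion.

### 2.6 Computing the Minimum

Shitov [14] showed that completing a matrix to rank three is as hard as solving polynomial equations. We need a version for rank two with a computable bound on the entries, which we prove directly. The reduction of polynomial equations to additions and reciprocals is an idea from [1].

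**Theorem 7** *Consider the problem of deciding, from a rational formulation of a nonempty set $S\subset\mathbb R^n$, whether $\nu(S)\le q$. It is decidable for $q=0$ and $q=1$. For each fixed $q\ge2$ it is equivalent, under computable many-one reductions, to deciding whether an integer polynomial has a rational zero.*

*Proof.* The conditions (5) are computable by Theorem 1 and Lemma 4. For $q=0$ we test $V=0$. For $q=1$ we write the rows of $V$ as $\phi_jw$ and enumerate the signs of the scalars $\phi_j$. Rows with $\phi_j=0$ are checked directly. After division by $\phi_j$, the other conditions are linear in $w$ and $1/\phi_j$. So it suffices to test finitely many systems of weak and strict rational linear inequalities.

For general $q$, write $V$ as a product of two rational matrices with inner dimension $q$. Then (5) is a system of polynomial equations and inequalities over $\mathbb Q$. It reduces to one equation, since each nonnegative rational is a sum of four rational squares and equations can be combined by summing their squares.

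For the reverse reduction, let $f(\xi_1,\dots,\xi_k)$ be an integer polynomial of degree $d$. We construct a partial integer matrix and an integer $\Delta$ with two properties:

(i) If the matrix has a rational completion of rank at most two, then $f$ has a rational zero.

(ii) If $f$ has a rational zero, then there is such a completion with entries in $[-\Delta,\Delta]$.

Lemma 6 then gives the reduction for $q=2$. For larger $q$ we append a diagonal identity block of order $q-2$, with all new entries fixed, which raises the rank of every completion by $q-2$.

*Step 1: bounding the solutions.* For $\tau\in[0,2]\setminus\{\sqrt2\}$, the function $1/(\tau^2-2)$ takes every value of absolute value at least $1/2$. By continuity, every rational number equals $\sigma+1/(\tau^2-2)$ for some rational $\sigma,\tau\in[-2,2]$. Define the integer polynomial

$$
F(\sigma,\tau)=f\Big(\sigma_1+\frac1{\tau_1^2-2},\dots,\sigma_k+\frac1{\tau_k^2-2}\Big)\prod_{i=1}^k(\tau_i^2-2)^d .
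$$

A rational zero of $F$ yields one of $f$. A rational zero of $f$ yields one of $F$ in the box $[-2,2]^{2k}$.

*Step 2: simplifying the equations.* We can evaluate $F$ using only integer constants, addition, subtraction, halving and reciprocals. Products reduce to squares by $2\xi\eta=(\xi+\eta)^2-\xi^2-\eta^2$. To square a quantity $\xi$, compute a positive integer $a$ with $|\xi|<a$ on the box, put $\eta=\xi+a+1$, and use

$$
\xi^2=\Big(\frac1\eta-\frac1{\eta+1}\Big)^{-1}-\eta-2(a+1)\xi-(a+1)^2 .
$$

On the box, every quantity whose reciprocal is taken has a computable positive lower bound. So all intermediate values have computable bounds there.

Introduce an unknown for each input and each intermediate value, and require the output to be zero. With some further unknowns, the resulting equations all take the forms

$$
\xi=c\ \ (c\in\mathbb Z),\qquad \xi+\eta=2\zeta,\qquad \frac1\xi+\frac1\eta=1. \tag{7}
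$$

For example, $\xi+\eta=\zeta$ becomes the pair $\xi+\eta=2\omega$ and $\zeta+0=2\omega$. The equation $\xi\eta=1$ becomes $1/(\xi+1)+1/(\eta+1)=1$.

Any rational solution of this system gives a rational zero of $F$. Conversely, a rational zero in the box gives a solution in which the unknowns in equations of the third form exceed one, and all unknowns are bounded in absolute value by a computable integer $N\ge1$.

*Step 3: building the matrix.* A rational matrix of rank at most two assigns a vector of $\mathbb Q^2$ to each row and each column, and its entries are the inner products. We prescribe a $2\times2$ identity block. After a change of basis, the two rows and the two columns of this block have vectors $e_1,e_2$. We can now prescribe either coordinate of any other row or column vector by prescribing an entry.

For each unknown $\xi$, introduce a column $(1,\cdot)$ and a row $(\cdot,-1)$ with inner product $0$. They must have the form $(1,\xi)$ and $(\xi,-1)$, and this defines the value of $\xi$. Each equation (7) is encoded with new rows and columns as follows.

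- For $\xi=c$, add a row $(0,1)$ whose product with column $(1,\xi)$ is $c$.
- For $\xi+\eta=2\zeta$, let $\kappa=2N+1$. Add a column $(1,\cdot)$ whose product with row $(\xi,-1)$ is $\kappa$, and a column $(1,\cdot)$ whose product with row $(\eta,-1)$ is $-\kappa$. These columns must be $(1,\xi-\kappa)$ and $(1,\eta+\kappa)$. Add a row $(u,v)$ whose products with them and with column $(1,\zeta)$ are $-1$, $1$ and $0$. This forces $v\ne0$ and $v(\xi+\eta-2\zeta)=0$.
- For $1/\xi+1/\eta=1$, add a row $(1,v)$ whose product with column $(1,\xi)$ is $2$, and a column $(u,1)$ whose product with row $(\eta,-1)$ is $0$. Prescribe the product of the new row and the new column to be $1$. These conditions say that $v\xi=1$, $u\eta=1$ and $u+v=1$.

This proves (i). For (ii), start with the bounded solution from Step 2. In the second construction take $v=1/(\eta+\kappa-\zeta)\in(0,1]$ and $u=-v\zeta$. In the third, $u$ and $v$ lie in $(0,1)$. All coordinates then have absolute value at most $3N+1$, and we may take $\Delta=2(3N+1)^2$. $\square$

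A recent preprint [13] gives a negative answer to Hilbert's tenth problem over $\mathbb Q$. Granting that result, the problem in Theorem 7 is undecidable for every $q\ge2$. None of our theorems depends on it.

## 3 Formulations with Real Data

### 3.1 Disjunctions with Arbitrary Recession Cones

The usual disjunctive formulation needs a common recession cone because the continuous variables of an unselected disjunct can still move in its recession directions. We construct bounds $s_k$ that vanish for the unselected disjuncts and can be arbitrarily large for the selected one. Five integer variables control all these bounds at once.

Let $K$ be a finite set of positive integers, and let $\alpha=\sqrt[3]2$. We regard the five integer variables as the coefficients of polynomials $a(T)=a_0+a_1T$ and $c(T)=c_0+c_1T+c_2T^2$. With continuous variables $s_k$ and $\theta_k$, consider the system

$$
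\begin{aligned}
&a(T)=\sum_{k\in K}\big(\theta_k+s_k(T-\alpha)\big)\\
&c(T)=\sum_{k\in K}\big(\theta_k+s_k(T-\alpha)\big)(k+k^2T)\\
&0\le\theta_k\le y_k\le s_k,\quad y_k\in\{0,1\},\quad k\in K\\
&\sum_{k\in K}y_k=1,\qquad a_0,a_1,c_0,c_1,c_2\in\mathbb Z .
\end{aligned}
\tag{8}
$$

The two polynomial identities stand for the five linear equations obtained by comparing coefficients of $T$.

**Lemma 8** *Every solution of (8) with $y_k=1$ has $\theta_k>0$, and has $s_\ell=\theta_\ell=0$ for $\ell\ne k$. For each $k$ and each $\varepsilon>0$ there is a solution with $y_k=1$, $s_k>1/\varepsilon$ and $\theta_k<\varepsilon$.*

*Proof.* Let $y_k=1$, so that $\theta_\ell=0$ for $\ell\ne k$. Then

$$
c(T)-a(T)(k+k^2T)=(T-\alpha)\sum_{\ell\in K} s_\ell\big((\ell-k)+(\ell^2-k^2)T\big).
$$

The left side is an integer polynomial of degree at most two, and the identity shows that it vanishes at $\alpha$. Since $\alpha$ has degree three over $\mathbb Q$, the polynomial is zero. Therefore $\sum_\ell s_\ell(\ell-k)=\sum_\ell s_\ell(\ell^2-k^2)=0$. Subtracting $2k$ times the first sum from the second gives

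$$
\sum_{\ell\in K} s_\ell(\ell-k)^2=0 .
$$

Thus $s_\ell=0$ for $\ell\ne k$. Also $\theta_k=a_0+a_1\alpha\ne0$, because $a_1=s_k\ge1$.

For the second claim, let $s_k$ be a positive integer $N$, let $\theta_k=N\alpha-\lfloor N\alpha\rfloor$, and let the other $s_\ell,\theta_\ell$ be zero. Then $a(T)=NT-\lfloor N\alpha\rfloor$ and $c(T)=a(T)(k+k^2T)$ have integer coefficients. As $\alpha$ is irrational, $\theta_k<\varepsilon$ for arbitrarily large $N$. $\square$

The variables $\theta_k$ allow us to handle strict inequalities at no extra cost. We write $e$ for a vector of ones.

**Theorem 9** *Let $S$ be the union of finitely many sets*

$$
S_k=\{x\in\mathbb X\mid A^k(x,z)\ge b^k\text{ and }\bar A^k(x,z)>\bar b^k\text{ for some }z\in\mathbb Z^q\},\qquad k\in K,
$$

*with real data, where either system may have no rows. Then $S$ has a real $(q+5)$-formulation, consisting of (8) and*

$$
\begin{aligned}
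&(x,z)=\sum_{k\in K}v^k,\qquad x\in\mathbb X,\qquad z\in\mathbb Z^q\\
&A^kv^k\ge b^ky_k,\quad \bar A^kv^k\ge\bar b^ky_k+\theta_ke,\quad -s_ke\le v^k\le s_ke,\quad k\in K .
\end{aligned}
\tag{9}
$$

*In particular, every finite union of mixed integer polyhedra has a real $5$-formulation, whatever their recession cones.*

*Proof.* Take a solution with $y_k=1$. By Lemma 8, $v^\ell=0$ for $\ell\ne k$, and $\theta_k>0$. Hence $(x,z)=v^k$ satisfies both systems defining $S_k$.

Conversely, let $(x,z)$ satisfy these systems, with $x\in\mathbb X$ and $z$ integral. By Lemma 8 there is a solution of (8) with $y_k=1$ in which $s_k\ge\|(x,z)\|_\infty$ and $\theta_k$ is below every slack of the strict inequalities. Setting $v^k=(x,z)$ and $v^\ell=0$ for $\ell\ne k$ satisfies (9). $\square$

The set in Section 2.3 is a union of $2^n$ polyhedra. It therefore needs at most five general integer variables with data in $\mathbb Q(\sqrt[3]2)$, although it needs $n$ with rational data.

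### 3.2 Example: Three Half-Lines

Let $S\subset\mathbb R^3$ be the union of the three nonnegative coordinate half-axes. It has no rational formulation, since it is unbounded and has no nonzero period. We show that it requires all five variables of Theorem 9.

For $\rho\in\mathbb R^q$, let $H(\rho)$ be the smallest rational subspace containing $\rho$. We use Kronecker's theorem [5] in the following form: the set $\mathbb R_+\rho+(\mathbb Z^q\cap H(\rho))$ is dense in $H(\rho)$. A point $(x,z)$ is called *mixed integer* if $z$ is integral.

**Lemma 10** *Let $Q\subset\mathbb R^n\times\mathbb R^q$ be a polyhedron with real data, and suppose $x_k$ is unbounded above on its mixed integer points. Then $Q$ has a recession direction $(r,\rho)$ with $r_k>0$ such that, for every $u\in H(\rho)$, some $(x,z)\in Q$ satisfies $z-u\in\mathbb Z^q$.*

*Proof.* Among the polyhedra contained in $Q$ on whose mixed integer points $x_k$ is unbounded above, choose one of least dimension, say $Q'$. We may restrict $z$ to the affine hull of the $z$-parts of the mixed integer points of $Q'$, since this loses none of these points. The projection $Z$ of $Q'$ onto $z$ then has an affine hull parallel to a rational subspace $H'$.

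By minimality, $x_k$ is bounded above on the mixed integer points of each proper face of $Q'$. So there is a mixed integer point $(\bar x,\bar z)$ in the relative interior of $Q'$, and $\bar z$ lies in the relative interior of $Z$. Since $x_k$ is unbounded above, $Q'$ has a recession direction $(r,\rho)$ with $r_k>0$. This is also a recession direction of $Q$. Moreover $\rho\in H'$, so $H(\rho)\subset H'$.

Take $u\in H(\rho)$. Kronecker's theorem gives $\beta\ge0$ and an integer vector $w\in H(\rho)$ for which $\delta=u-\beta\rho-w$ is so small that $\bar z+\delta\in Z$. Then $z=\bar z+\delta+\beta\rho$ belongs to $Z$, and $z-u=\bar z-w$ is integral. $\square$

**Theorem 11** *The union $S$ of the three nonnegative coordinate half-axes in $\mathbb R^3$ has no real $q$-formulation with $q\le4$.*

*Proof.* Suppose it has one. We may assume that $q=4$ and that the constraints include $x\ge0$. Fixing the 0-1 variables and projecting out the continuous auxiliary variables gives finitely many nonempty polyhedra in $(x,z)$-space. They have a common recession cone, on which $x\ge0$.

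For each $k\in\{1,2,3\}$, the coordinate $x_k$ is unbounded above on the mixed integer points of one of these polyhedra. Let $Q_k$ be its intersection with $\{x_k\ge1\}$, which has the same recession cone. Apply Lemma 10 to $Q_k$ to obtain $(r^k,\rho^k)$, and write $H_k=H(\rho^k)$. We claim that, whenever $\{i,j,k\}=\{1,2,3\}$ and $\beta,\gamma\ge0$ are not both zero,

$$
(\beta\rho^i+\gamma\rho^j+H_k)\cap\mathbb Q^4=\emptyset. \tag{10}
$$

Otherwise, after scaling, $\beta\rho^i+\gamma\rho^j+u$ is integral for some $u\in H_k$. Choose $(x,z)\in Q_k$ with $z-u$ integral. Then

$$
(x,z)+\beta(r^i,\rho^i)+\gamma(r^j,\rho^j)
$$

is a mixed integer point of $Q_k$. Its $x$-part has at least two positive components and so lies outside $S$. This proves (10).

Call a vector of $\mathbb R^4/H_k$ rational if it is the image of a rational vector. By (10), the image of $\rho^i$ for $i\ne k$ is not a real multiple of a rational vector. The rational subspace $(H_i+H_k)/H_k$ containing it therefore has dimension at least two. Thus $\dim H_i\ge2$ and $\dim H_k\le2$ for all $i\neq k$. It follows that each $H_k$ is a plane and that $H_1+H_2=\mathbb R^4$.

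The images of $\rho^i$ and $\rho^j$ in the plane $\mathbb R^4/H_k$ are linearly dependent. Otherwise they would generate a cone with nonempty interior, which contains a nonzero rational vector, contrary to (10). So if $F$ is the span of $\rho^1,\rho^2,\rho^3$, then $\dim(F+H_k)=3$ for each $k$. If $F$ had dimension three, it would contain $H_1+H_2=\mathbb R^4$, which is impossible.

There is consequently a nontrivial relation $c_1\rho^1+c_2\rho^2+c_3\rho^3=0$. After changing its sign if necessary, two coefficients $c_i,c_j$ are nonnegative. They are not both zero, because $\rho^k\ne0$. But then $0\in c_i\rho^i+c_j\rho^j+H_k$, contradicting (10). $\square$

## 4 Conclusion

With rational data, the number of general integer variables that a representable set requires is the least codimension of a rational subspace of admissible exchanges. Hooker's recession cone condition describes the case in which every exchange is admissible. With real data, five general integer variables handle every finite disjunction of linear systems, and no smaller number does.

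These results count only general integer variables. Formulation (3) may have very many 0-1 variables, and formulation (8)–(9) relies on exact irrational coefficients.

We leave three questions open. (a) Is there a finite rank formula like Theorem 5 when $p>0$? (b) Which finite unions of polyhedra have real $q$-formulations for $q=1,\dots,4$? (c) How does the least number of 0-1 variables in a rational formulation change as $q$ increases beyond $\nu(S)$?
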